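# The Cost of Overwriting in the Persistent Memory Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-processor persistent memory model of Blelloch, Gibbons, Gu, McGuffey and Shun, in which a fault erases the local memory with probability $f$ per block transfer. They showed that an $(M,B)$ external memory program can survive faults at a constant-factor cost, using capsules that never overwrite their own inputs. We ask how small this factor can be on long computations, when the simulation may use more local memory but must leave the output where the program puts it. Let $\rho=fM/B$ be small.

With such capsules the answer is $2$, up to an additive $O(\rho^{1/2}+1/B)$. Without them we achieve $1+O(\rho^{1/3}+1/B)$, by overwriting data directly and protecting it with a parity that includes writes not yet made. Relative to a random oracle, the cube root is optimal when $B$ is a large enough multiple of $\rho^{-1/3}$ and the simulation makes at most $2^{b/10}$ oracle calls between faults, where $b$ is the block size in bits. With unlimited local computation the factor drops to $1+O(\rho^{1/2}+1/B)$, and the square-root term is necessary for $B\ge 8$.

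## 1 Introduction

In this paper, we study how much it costs to make a program survive faults in the *persistent memory (PM) model* of Blelloch et al. [3]. A processor has a small ephemeral memory and moves blocks of $B$ words to and from a large persistent memory. Between transfers it faults with probability at most $f$, and a fault leaves only the persistent memory intact.

The basic tool of [3] is a *capsule* with no write-after-read conflicts. This is a piece of the computation that does not overwrite its inputs, and so can be rerun. With such capsules, any $(M,B)$ external memory computation making $t$ transfers can be simulated in $O(t)$ expected transfers, provided that $\rho=fM/B$ is below a constant [3, Theorem 3.3]. The authors remark that the hidden constant may be significant. We ask what the best constant is, and in particular whether it tends to $1$ as faults become rare.

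Two familiar facts suggest different answers. The first is the square-root rule of Young and Daly [18, 5]. Saving $M/B$ blocks of state at the best frequency costs a factor of $1+\Theta(\sqrt\rho)$. The second is that a saved state is useless once the data that the program goes on to read has been overwritten. The usual remedy is to log each update before applying it, and this cost does not shrink with $f$.

We first show that the log can be almost entirely removed. Our simulation runs ahead of the program, divides the pending writes into segments, and saves their XOR. If a fault interrupts one segment, the earlier segments can be read back and the later ones can be recomputed, so the XOR supplies the missing one. For small $\rho$ and $t\ge 1/f$, with $O(M\rho^{-2/3})$ ephemeral memory, the expected number of transfers is
$$\left(1+O\!\left(\rho^{1/3}+1/B\right)\right)t .$$
For any fixed $\epsilon>0$, the same method gives a factor of $1+\epsilon+O(1/B)$ on long computations with the resources assumed in [3], namely $O(M)$ ephemeral memory and $\rho$ below a constant. Conflict-free capsules cannot do this. We show that their best factor is $2$, up to an additive $O(\rho^{1/2}+1/B)$.

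Our main lower bound shows that the cube root is inherent when local computation is limited. We give a program that calls a random oracle and for which every simulation pays $1+\Omega(\rho^{1/3})$. This assumes that $B$ is a large enough multiple of $\rho^{-1/3}$, and that the simulation makes at most $2^{b/10}$ oracle calls between faults, where $b$ is the number of bits in a block. The simulation may be tailored to the program, encode its data in any way, and use any amount of ephemeral memory.

Finally, we show that some limit on computation is needed for this bound. Exhaustive search gives a factor of $1+O(\rho^{1/2}+1/B)$, and $1+\Omega(\rho^{1/2})$ is a lower bound for $B\ge8$ that needs no oracle. For large blocks, then, the square-root rule is correct information-theoretically, but no efficient black-box simulation attains it. All our lower bounds concern deterministic simulations that, like the one in [3], end with the program's external memory in its original layout.

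**Related Work.** To our knowledge, the best previous general guarantees in this model are constant factors, given in [3] and, for concurrent programs, by Ben-David et al. [2]. Avoiding write-after-read conflicts is also the basis of idempotent compilation and intermittent computing [6, 11], while databases use logs [13]. Yang et al. [17] and Alshboul et al. [1] reduce logging through checksums and recomputation, with recovery code that depends on the application.

Parity is a standard defense against lost devices [16]. Markatos and Dramitinos [12] take the parity of consecutively written pages, and Mourad, Fuchs and Saab [14] use the parity of a disk array to undo transactions without logging old values. Our simulation builds on this idea. The difference is that part of our parity group is stored nowhere and is regenerated by replay. Gadouleau and Riis [8] show that combining variables shortens programs that work in place. Cook et al. [4] show that one-way permutations obstruct in-place computation while strong oracles enable it. That contrast, which concerns space, parallels the one between our two exponents.

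Our lower bounds use the compression method of Gennaro and Trevisan [9], in the prediction form of Dziembowski, Kazana and Wichs [7]. We apply it to the writes in a time window, in the spirit of the information transfer method [15]. The fingerprints in Section 3 are those of Karp and Rabin [10].

## 2 Simulations in the Persistent Memory Model

**The Machine.** A word has $w\ge2$ bits and can hold any address. A block has $b=Bw$ bits. Block transfers are atomic and have unit cost, and other instructions are free. All instructions are deterministic. Faults are independent, and a restart takes $O(1)$ transfers. The *total work* $T$ is the number of transfers in a run.

Our upper bounds allow any fault probability up to $f$ between consecutive transfers. In our lower bounds, a fault occurs immediately after each transfer with probability exactly $f$, and it zeroes the ephemeral memory and registers.

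**Capsules.** A capsule is the part of a computation that runs while one *restart pointer* is installed, and a fault restarts it from its beginning. Following [3], a capsule is *conflict free* if two conditions hold. It writes each register or ephemeral word before reading it, and it never writes a persistent block whose first access in the capsule was a read. Installing the next restart pointer is exempt. A conflict-free capsule has the same effect however often it restarts [3, Theorem 3.1].

**Simulations.** The *source* is an $(M,B)$ external memory program that makes $t$ transfers. We take $m=M/B\ge2$ to be an integer, so that $\rho=fm$. The source's *state* consists of its local memory and $O(1)$ registers, and fits in $O(m)$ blocks.

A *simulation* is a PM program that starts with the source's external memory in a designated region, which we call the *simulated memory*. The rest of the persistent memory starts with contents that do not depend on the input. For every input and every finite pattern of faults, the simulation must halt with the source's final external memory in that region. It may use the region freely in the meantime.

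Throughout, $c$ denotes a sufficiently large constant. Our simulations proceed in rounds, and we account for their faults as follows.

**Lemma 2.1.** *Suppose a round takes $A\le A'$ transfers without faults, and after any fault it finishes within $A'$ transfers unless it faults again. If $fA'\le1/2$, its expected cost is at most $A+2fA'^2$.*

*Proof.* Each attempt faults with probability at most $fA'$. The expected number of faults is therefore at most $\sum_{j\ge1}(fA')^j\le2fA'$, and each adds at most $A'$ transfers. ∎

## 3 Robustness without Copying

In this section, we show how to overwrite blocks without first copying their old or new values.

**Theorem 3.1.** *Let $g\ge1$ be an integer with $g^2\rho\le1/c$. Any $(M,B)$ external memory computation with $t\ge g^2m$ transfers can be simulated with $O(g^2M)$ ephemeral memory and expected total work*
$$\left(1+O\!\left(1/g+g^2\rho+1/B\right)\right)t.$$
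*Between two faults, each step of the source is executed at most once.*

*Proof.* A round covers the next $\Lambda=gL$ transfers of the source, divided into $g$ *segments* of $L=gm$ transfers. We pad the last round with idle steps. Let $s_0$ be the source's state at the start of the round and $s_j$ its state at the end of segment $j$.

A read is *forwarded* if its block was written earlier in the round, and *ordinary* otherwise. A write is *final* if it is the round's last write to its block. Let $Y_j$ be the array of $L$ blocks whose $i$th entry is the value written by the $i$th transfer of segment $j$ if that transfer is a final write, and zero otherwise. The *record* of the round consists of:

- the states $s_1,\dots,s_g$;
- the *trace*, which lists the address and kind of each transfer;
- the values returned by the forwarded reads;
- the parity $Z=Y_1\oplus\cdots\oplus Y_g$.

The persistent memory has two areas for records and a one-word *status* $(a,k)$, with $a\in\{0,1\}$ and $0\le k\le g$. Initially the status is $(0,0)$, and area $0$ holds the source's initial state as its end state. The code appears in Figure 1. A replay takes its ordinary reads from the simulated memory and its forwarded reads from the record, and writes nothing to persistent memory.

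```
start:                          // every restart begins here
  (a,k) = status
  if k == 0:
    load the end state from area a; stop if it has halted
    run the next round, buffering all writes locally
    a = 1-a; write the record to area a; k = 1
  else:
    read the record from area a
    for j < k: read Y[j] back from the simulated memory
    for j > k: obtain Y[j] by replaying segment j from s[j-1]
    Y[k] = Z xor (all other Y[j])
  for j = k..g:
    status = (a,j)
    apply the final writes of segment j, in order
  status = (a,0); goto start
```

*Figure 1: The parity simulation.*

Say that the simulated memory is at *position* $u$ if it equals its contents at the start of the round, updated by the final writes among the round's first $u$ transfers. Position $\Lambda$ is the correct memory for the next round. We maintain the following invariant.

- When the status is $(a,0)$, area $a$ holds the starting state of the current round, and the memory is at position $0$.
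- When the status is $(a,k)$ with $k\ge1$, area $a$ holds the round's record, and the memory is at a position $u$ with $(k-1)L\le u\le kL$.

A fault in the first case is harmless, since only the other area has been written. Consider a fault in the second case. Each final write of a segment $j<k$ has been applied, and no other final write goes to the same block. So $Y_j$ is read back correctly.

An ordinary read in a segment $j>k$ is to a block with no earlier write in the round. In particular, that block has no write in segments $1,\dots,k$, so it still holds the value that the source read. The forwarded reads are in the record. The replay of segment $j$ is therefore exact and produces $Y_j$.

The parity now yields $Y_k$. Repeating writes that were already applied changes nothing, so the invariant is preserved.

It remains to count transfers. In a round without faults, an ordinary read costs one read, a forwarded read costs one write to the record, and a final write costs one write. Other writes cost nothing. Thus each source transfer is charged at most once. The states, parity, trace and status add $O(gm+L+\Lambda/B)$ transfers.

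After a fault the round finishes in $O(\Lambda)$ transfers. By Lemma 2.1, the expected excess per round is
$$O\!\left(gm+L+\Lambda/B+f\Lambda^2\right)=\Lambda\cdot O\!\left(m/L+1/g+1/B+fgL\right).$$
There are at most $2t/\Lambda$ rounds, and substituting $L=gm$ gives the bound. A round needs $O(\Lambda)$ blocks of ephemeral memory. ∎

The only local computation added is copying, XOR, and a dictionary of the round's addresses. The three terms $m/L$, $1/g$ and $fgL$ pay for states, parity and faults. Their product is $\rho$, which explains the cube root. Taking $g=\lceil\rho^{-1/3}\rceil$ gives the factor $1+O(\rho^{1/3}+1/B)$.

Since the model does not charge for local computation, we can also search for a lost state instead of saving it.

**Theorem 3.2.** *Let $g\ge1$ be an integer with $g\rho\le1/c$. With unlimited local computation, any $(M,B)$ external memory computation with $t\ge gm$ transfers can be simulated with $O(gM)$ ephemeral memory and expected total work $(1+O(1/g+g\rho+1/B))\,t$.*

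*Proof.* We modify the previous simulation, now with $L=m$. View $Y=(Y_1,\dots,Y_g)$ as an integer of $\Lambda b$ bits. The record omits $s_1,\dots,s_{g-1}$, and holds instead a prime $q$, chosen below, and $Y\bmod q$. The status says only which area is current and whether its final writes are being applied. These writes are always applied in order starting from the first, so the memory is always at some position $u$.

To recover, the simulation reads the record and every block named in the trace. For a segment number $k$ and a possible state $s$, it forms a *candidate* $Y^{u,k,s}$ as follows.

1. It takes $Y_1,\dots,Y_{k-1}$ from the memory contents.
2. It obtains $Y_{k+1},\dots,Y_g$ by replaying those segments consecutively from $s$.
3. It fills in $Y_k$ from the parity.

A candidate is discarded if its replay disagrees with the trace or loops. A state has $S=O(Mw)$ bits, so a counter of $S+1$ bits detects loops. The simulation tries $k=1,2,\dots$ in this order, with all $s$ for each $k$. It accepts the first candidate congruent to $Y$ modulo $q$, and applies its final writes.

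We now choose $q$. If $(k-1)L\le u$, then $Y^{u,k,s}$ can be computed at the time the record is made. Indeed, step 1 sees true final values. Each ordinary read in step 2 sees either the block's old value, which the round has read, or its final value, and $u$ determines which.

Let $q$ be the least prime dividing none of the nonzero differences $Y^{u,k,s}-Y$ with $(k-1)L\le u$. There are at most $(\Lambda+1)g2^S$ differences, each with at most $\Lambda b$ prime factors. Since the ephemeral memory is addressable, $\log(g\Lambda b)=O(w)$. Hence $q$ has $O(Mw)$ bits, and enumeration finds it in $O(gM)$ space.

Let $k^*\ge1$ be least with $u\le k^*L$. As in the previous proof, $Y^{u,k^*,s_{k^*}}=Y$, so the search stops at some $k\le k^*$. Every such $k$ satisfies $(k-1)L\le u$, so the accepted candidate equals $Y$ by the choice of $q$.

A round without faults has excess $O(m+\Lambda/B)$, and a recovery takes $O(\Lambda)$ transfers. Lemma 2.1 with $\Lambda=gm$ completes the proof. ∎

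Taking $g=\lceil\rho^{-1/2}\rceil$ gives the factor $1+O(\rho^{1/2}+1/B)$.

## 4 The Cost of Conflict Freedom

Both simulations above have write-after-read conflicts. We now show that forbidding conflicts costs a factor of two. The upper bound is a tuned version of [3, Theorem 3.3].

**Theorem 4.1.** *If $g\rho\le1/c$ and $t\ge gm$, there is a simulation by conflict-free capsules with $O(gM)$ ephemeral memory and expected total work $(2+O(1/g+g\rho+1/B))\,t$.*

*Proof.* A round covers $gm$ source transfers and has two capsules. The first loads the state from one of two areas and runs the source. A block whose first access in the round is a write is accessed directly, and writes to other blocks are buffered. The capsule then stores the state and the buffer, with addresses, in the other area. The second capsule copies the buffer into the simulated memory. Both are conflict free.

For a buffered block, the source's first read and first write together cost four transfers. Every other source transfer costs at most one. States and addresses add $O(m+gm/B)$ per round, and Lemma 2.1 accounts for faults. ∎

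All our lower bounds use the following standard fact (see [7]). A *predictor* is a deterministic procedure that receives an advice string and has access to a table of independent uniform $b$-bit entries. It may *inspect* entries, and it may *predict* any entry that it has neither inspected nor predicted before.

**Lemma 4.1.** *For a fixed predictor, the probability that some $\ell$-bit advice leads it to make $p$ predictions, all correct, is at most $2^{\ell-pb}$.*

*Proof.* Fix the advice. Given the inspected entries and the correctness of the earlier predictions, the next entry predicted is uniform. So the predictor succeeds with probability at most $2^{-pb}$. Now sum over the advice strings. ∎

In each lower bound the input consists of $n\le2^w$ independent uniform blocks $x_1,\dots,x_n$. We call their locations *cells*. A write to a cell is *useful* if it is the first write to store the correct final value there.

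**Theorem 4.2.** *Consider the program that reads each of $n$ blocks and writes back its bitwise complement, so that $t=2n$. Every simulation of it by conflict-free capsules makes at least $(2-O(1/B))\,t$ transfers on some input, even without faults and with unlimited ephemeral memory.*

*Proof.* We may assume that every faultless run has at most $4n$ transfers, and hence at most $4n+1$ capsules. Call a read *original* if it reads a cell that has never been written, *finished* if it reads a cell whose latest write was useful, and *auxiliary* otherwise.

Every cell has a useful write. Every cell also has an original read, since otherwise the values written would not depend on its input. This accounts for $2n$ transfers. We find two further disjoint sets of $n-O(n/B)$ transfers each, using two facts:

- A capsule is determined by its restart pointer and the values it reads.
- By conflict freedom, all original reads of a cell lie in capsules strictly before the one containing its useful write.

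First consider a capsule with $\ell$ transfers, of which $\nu$ are auxiliary reads and $p$ are useful writes. Give a predictor the restart pointer, the kind of each transfer, and the values of the auxiliary reads. This takes $w+3\ell+\nu b$ bits. The predictor runs the capsule, inspecting $x$ as needed for original and finished reads. At a useful write to cell $i$ it predicts $x_i$, which it has not yet inspected.

Apply Lemma 4.1 with a union bound over the $(4n+1)^3=2^{O(w)}$ triples $(\ell,\nu,p)$. With probability at least $3/4$, every capsule satisfies $pb\le\nu b+3\ell+O(w)$. Summing over capsules gives at least $n-O(n/B)$ auxiliary reads.

Next let $z$ count the finished reads together with the writes that are not useful. Give a predictor their values, along with all addresses, kinds of transfer, capsule boundaries and restart pointers. This takes $zb+O(nw)$ bits, and it also determines the value of every auxiliary read.

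The predictor runs the capsules from last to first, predicting $x_i$ at the useful write to cell $i$. Whenever it meets an original read, it has already predicted that entry in a later capsule. It thus predicts all $n$ entries. By Lemma 4.1, with probability at least $3/4$ the advice is longer than $nb-2$ bits, and then $z\ge n-O(n/B)$.

Some input satisfies both conclusions, and its run has at least $4n-O(n/B)$ transfers. ∎

## 5 Lower Bounds for General Simulations

We now allow arbitrary conflicts and any amount of ephemeral memory. The plan is to show that if a simulation saves little during a window of time, a fault at the end of the window forces it to repeat the window's reads. We may assume that runs halt with probability one, since otherwise the expected work is infinite.

### 5.1 Charging for Faults

A read is *useful* if it is the first transfer to touch a cell. Transfers that are not useful are *surplus*, and $X$ denotes their number. Thus $T\le2n+X$. In each application, some useful reads are *marked* by a rule that depends only on the run so far.

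Fix an integer $\Lambda$ and a threshold $0<\theta\le\Lambda$. The *window* $I_\tau$ consists of transfers $\tau-\Lambda+1,\dots,\tau$. We call $\tau$ *quiet* if $\Lambda\le\tau\le\min(T,3n)$, no fault separates two transfers of $I_\tau$, and $I_\tau$ has at most $\theta$ surplus writes.

**Lemma 5.1.** *Let $f\Lambda\le1/100$ and $n\ge300\Lambda$. Suppose that, outside an event of probability at most $1/n$, every run with $T\le3n$ has these properties.*

1. *It has at least $n/4$ marked reads.*
2. *Whenever a fault follows a quiet $\tau$, all but at most $\Lambda/100$ of the cells with a marked read in $I_\tau$ are read again after $\tau$.*

*Then $\mathbb E X\ge\frac n{20}\min(f\Lambda,\theta/\Lambda)-1$.*

*Proof.* Let $a_\tau$ count the marked reads in $I_\tau$. Let $\kappa_\tau$ indicate that $\tau$ is quiet, and let $\phi_\tau$ indicate a fault after transfer $\tau$. Put
$$V=\sum_\tau\phi_\tau\kappa_\tau\,(a_\tau-\Lambda/100).$$
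The windows with $\phi_\tau\kappa_\tau=1$ are disjoint, and a cell has at most one marked read, so $V\le n$.

Outside the exceptional event we have $X\ge V$. If $T\le3n$ this follows from property 2, since repeated reads are surplus. If $T>3n$ it holds because $X>n$. Hence $\mathbb EX+1\ge\mathbb EV$. Since $\phi_\tau$ is independent of $(\kappa_\tau,a_\tau)$,
$$\mathbb EX+1\ \ge\ f\Big(\mathbb E\sum_\tau\kappa_\tau a_\tau-\frac{3n\Lambda}{100}\Big).\tag{1}$$

Let $\Phi$ count the faults following the first $3n$ transfers, so that $\mathbb E\Phi\le3nf$. Consider a nonexceptional run with $T\le3n$. All but $2\Lambda$ of its marked reads lie in $\Lambda$ windows each. At most $\Lambda\Phi+\Lambda X/\theta$ windows are not quiet, and each has at most $\Lambda$ marked reads. Therefore
$$\sum_\tau\kappa_\tau a_\tau\ \ge\ \Lambda\,(n/4-2\Lambda-\Lambda\Phi-\Lambda X/\theta).$$
This also holds if $T>3n$, as the right side is then negative. The exceptional event costs at most $\Lambda$ in expectation. Substituting into (1), with $2\Lambda+1\le n/100$ and $f\Lambda\le1/100$, gives
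$$\mathbb EX+1\ \ge\ f\Lambda\,(0.18\,n-\Lambda\,\mathbb EX/\theta).$$
Either $\mathbb EX\ge n\theta/(20\Lambda)$, or the right side is at least $0.13f\Lambda n$. ∎

### 5.2 Unlimited Local Computation

We first show that no encoding of the state improves on the square root.

**Theorem 5.1.** *Let $\rho\le1/c$, $B\ge8$ and $n\ge1/f$. There is an $(M,B)$ program on $n$ input blocks such that every simulation of it has expected total work at least $(1+\Omega(\rho^{1/2}))\,t$ on a uniform input.*

*Proof.* Let $h=m-1$. View blocks as vectors over $\mathrm{GF}(2^w)$, and let $\alpha_i$ be the field element with binary representation $i-1$. The program reads its input once and writes the $h$ sums $\sum_i\alpha_i^jx_i$, for $0\le j<h$, to separate output blocks. Thus $t=n+h$. Vandermonde matrices are invertible, so the sums and any $n-h$ inputs determine the other $h$ inputs.

For this program we count every write as surplus, which does not affect the proof of Lemma 5.1. The output depends on every input, so every cell has a useful read and $T=n+X$. Mark all useful reads, and take $\theta=h/4$ and $\Lambda=\lceil h\rho^{-1/2}\rceil$. For small $\rho$ we have $\Lambda\ge100h$, and the numerical conditions of Lemma 5.1 hold.

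Fix the fault pattern and a time $\tau$. Suppose $\tau$ is quiet and followed by a fault, and that $h$ cells with marked reads in $I_\tau$ are not read after $\tau$. Give a predictor the number, addresses and values of the window's writes. This takes at most $w+h(b+w)/4\le hb/2$ bits.

The predictor simulates the run up to the window, applies these writes, and simulates the run from the fault onward. It inspects $x_i$ only when a simulated read needs it. At the end it knows the sums, and at least $h$ inputs remain uninspected. It inspects all but $h$ of them and predicts the rest.

By Lemma 4.1, the probability that this happens for some $\tau$ is at most $3n2^{-hb/2}\le1/n$. Lemma 5.1 now gives $\mathbb EX=\Omega(n\rho^{1/2})$. Since $h\le\rho n$, the theorem follows. ∎

### 5.3 Bounded Local Computation

To limit computation without unproved assumptions, we add an instruction that evaluates an oracle $G$ on arguments in local memory and returns one block. A simulation must be correct for every $G$. Both simulations of Section 3 work unchanged with this instruction.

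Let $h=m-1$, $r=4\lceil\rho^{-1/3}\rceil$ and $d=rh$. Divide the cells into *groups* of $d$, each arranged in $r$ rows and $h$ columns. The *seed* $\sigma_k$ of group $k$ consists of the XORs of the inputs in each of its $h$ columns.

The *reseeding program* handles the groups in order. It reads group $k$ while accumulating $\sigma_k$, and then overwrites the $j$th cell of the group with $G(k,\sigma_k,j)$ for each $j$. It uses $m$ blocks of local memory, and $t=2n$.

**Theorem 5.2.** *Let $\rho\le1/c$ and $B\ge c\rho^{-1/3}$, and let $n\ge1/f$ be a multiple of $d$. Consider any simulation of the reseeding program that never makes more than $2^{b/10}$ oracle calls without an intervening fault. On a uniform input and a uniform oracle, its expected total work is at least $(1+\Omega(\rho^{1/3}))\,t$.*

The simulation of Theorem 3.1 makes at most $n\le2^w$ calls between faults, so the theorem applies to it and the bound is tight. For $B\ge\rho^{-1/2}$, Theorem 3.2 shows that the limit on calls cannot be dropped.

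The proof is in Appendix A. Informally, once half of a group is overwritten, its seed can no longer be computed from the input. The simulation can save each seed, at a relative cost of $1/r$. Otherwise it must protect $d/2$ unwritten outputs. To keep the cost of that below $1/r$, it must share the protection among about $r$ groups. It then has about $rd$ reads at risk, at a relative cost of $frd\approx r^2\rho$. Both costs are of order $\rho^{1/3}$.

## 6 Conclusion

In this paper, we determine the cost of simulating an external memory program in place on the PM model, given sufficiently large blocks and ephemeral memory. Conflict-free capsules cost a factor of two. Parity and replay reduce the overhead to order $\rho^{1/3}$, which is optimal relative to a random oracle with bounded calls. Exhaustive search reduces it to order $\rho^{1/2}$.

Several questions remain. We do not know whether the $O(1/B)$ cost of the trace is necessary, or how much extra ephemeral memory is needed. Theorems 4.2 and 5.2 do not cover simulations that return the memory in a different layout. Our simulations replace forwarded reads by writes, so a model with expensive writes needs a separate analysis, as does the multiprocessor model.

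## A Proof of the Cube-Root Lower Bound

We will apply Lemma 5.1 with
$$\Lambda=100rd,\qquad\theta=d/10.$$
A useful read is marked if its cell is among the first $d/4$ cells of its group to be touched. Let $Q=2^{b/10}$.

For large $c$ we have $B\ge2000r$. Also $f\Lambda=\Theta(\rho^{1/3})$, so $f\Lambda\le1/300$ and $n\ge300\Lambda$. Call an event *negligible* if its probability is $O(n^32^{-b/4})$. Since $n\le2^w$, a constant number of negligible events have total probability below $1/n$.

We generate the oracle in two steps. Let the input $x$, an array $y$ of $n$ blocks, and a function $G'$ be independent and uniform. Let $G$ agree with $G'$, except that $G(k,\sigma_k,j)$ is the entry of $y$ for the $j$th cell of group $k$. Then $G$ is uniform and independent of $x$, and the correct output is $y$. The table for our predictors is $(x,y,G')$. A call of the form $G(k,\sigma_k,j)$ *hits* group $k$.

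We start by ruling out lucky guesses.

**Lemma A.1.** *Except with negligible probability, every cell has a useful read and a useful write, and no call before transfer $3n$ hits a group that has an untouched cell.*

*Proof.* Cell $i$ needs a useful write unless $x_i=y_i$, which has probability $2^{-b}$.

Suppose cell $i$ has no useful read. Flipping the first bit of $x_i$, with $G$ and the faults fixed, changes its group's seed but not the run. Any other fixed cell of the group then has the same correct output under both seeds. This has probability $2^{-b}$.

Finally, given $G$, the faults and the run so far, an untouched cell is uniform. A call therefore hits its group with probability at most $2^{-b}$. There are at most $3nQ$ calls to consider, and a union bound finishes the proof. ∎

For the next two lemmas, fix the fault pattern and a time $\tau\le3n$. We consider runs with $T\le3n$ in which $\tau$ is quiet and followed by a fault. Put $\tau_0=\tau-\Lambda$. A group is *active* if it has a marked read in $I_\tau$. In that case fewer than $d/4$ of its cells are touched by the first $\tau_0$ transfers.

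Let $R_*$ be the actual execution after the fault at $\tau$, including any later faults. For $u\in I_\tau$, let $R_u$ be the execution that would follow a fault after transfer $u$ if no further faults occurred. Each of these executions halts with output $y$.

The *summary* of the window lists the address and kind of each transfer, and the value of each surplus write. Its length in bits is at most
$$\Lambda(w+2)+\theta b\ \le\ 200rdw+db/10\ \le\ db/5.$$
A useful write stores an entry of $y$. So the summary and $y$ determine every change made to the persistent memory during the window.

The summary is too short to hold half of a group's output. This forces a recovery to find the seed.

**Lemma A.2.** *Except with negligible probability, the following holds for all such $\tau$, all active groups $k$ and all $u\in I_\tau$. If at most $d/2$ cells of group $k$ have been written by the end of transfer $u$, then $R_u$ hits $k$. If also $u=\tau$, then $R_*$ hits $k$.*

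*Proof.* Fix $\tau$, $k$, $u$ and the execution $R$ in question. Suppose that the conclusion of Lemma A.1 holds but $R$ does not hit $k$.

A predictor receives the summary. It inspects $x$, $G'$ and the entries of $y$ outside group $k$, and can then answer every call that does not hit $k$. By Lemma A.1 this suffices to simulate the first $\tau_0$ transfers.

It next applies the window's writes through transfer $u$, inspecting at most $d/2$ entries of $y$ in group $k$. Finally it simulates $R$, and uses the output to predict $d/2$ uninspected entries of that group.

By Lemma 4.1 this succeeds with probability at most $2^{db/5-db/2}$. There are at most $6n^3$ choices of $\tau$, $k$, $u$ and $R$. ∎

We now show that finding the seeds requires reading the inputs again. The difficulty is that the recovery of one group may read inputs of another. We handle this by running the possible recoveries in reverse order of their starting times.

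**Lemma A.3.** *Except with negligible probability, for all such $\tau$, fewer than $rd$ cells have a marked read in $I_\tau$ and are not read after $\tau$.*

*Proof.* Suppose that the conclusion of Lemma A.2 holds and that there are at least $rd$ such cells.

Call an active group $k$ *closed* if at least $d/2$ of its cells have been written by the end of transfer $\tau$. In that case let $u_k$ be the transfer at which this count reaches $d/2$. Since the group is active, $u_k\in I_\tau$. We define the *hidden* cells as follows.

- In a closed group, they are the cells untouched through transfer $\tau_0$ and written by the end of transfer $u_k$. There are at least $d/4$ of them.
- In any other active group, they are the cells with a marked read in $I_\tau$ that are not read after $\tau$.

A group has at most $d/4$ marked reads, so there are at least $rd$ hidden cells. A column has $r$ cells, so at least $d$ columns, counted over all groups, contain a hidden cell.

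Our predictor inspects all of $y$ and $G'$. It simulates the first $\tau_0$ transfers and then, using the summary, simulates
$$R_*,\ R_\tau,\ R_{\tau-1},\ \dots,\ R_{\tau_0+1}$$
in this order, each from its own starting memory. When a simulated execution reads a cell that has never been written in that execution's history, the predictor inspects the entry of $x$, unless it already has it.

Call a group *known* once all its entries of $x$ have been inspected or predicted. Calls on a known group are answered exactly. Calls on any other group are answered from $G'$, unless the advice *flags* the call as a hit.

At a flagged call, the predictor reads the seed from the call's arguments. In each column of the group that has entries neither inspected nor predicted, it inspects all but one of these and predicts the last from the column's XOR. The group is now known, and the call is answered exactly. The predictor stops after $d$ predictions.

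The intended advice consists of the summary and a flag for each hit on a group that is not yet known. With this advice, all simulated executions and all predictions are correct. Each flag yields a prediction, so at most $d$ flags are needed. The simulated executions make at most $(3n+1+\Lambda)Q\le5nQ$ calls in total, so a flag can be written in $b/5$ bits. The advice therefore has at most $2db/5$ bits.

It remains to check that $d$ predictions are made. No hidden cell is read in the first $\tau_0$ transfers. There are two cases.

- A hidden cell of a group that is not closed is not read in $R_*$. By Lemma A.2, $R_*$ hits that group.
- A hidden cell of a closed group $k$ has already been overwritten in the starting memories of $R_*,R_\tau,\dots,R_{u_k}$, so no read in these executions inspects its input. By Lemma A.2, $R_{u_k}$ hits $k$.

Thus, unless the predictor has already stopped, every active group is hit, and its hidden cells are still uninspected at the first hit. Each column containing a hidden cell then yields a prediction, which gives $d$ predictions.

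By Lemma 4.1 this has probability at most $2^{-3db/5}$. A union bound over $\tau$ completes the proof. ∎

Together, these lemmas give the lower bound.

*Proof of Theorem 5.2.* Exclude the negligible events of Lemmas A.1–A.3, whose total probability is below $1/n$. By Lemma A.1, the run has $n/4$ marked reads and $T=2n+X$. Since $rd=\Lambda/100$, Lemma A.3 gives property 2 of Lemma 5.1. Therefore
$$\mathbb EX\ \ge\ \frac n{20}\min\!\left(100r^2fh,\ \frac1{1000r}\right)-1.$$
We have $fh\ge\rho/2$, $r=\Theta(\rho^{-1/3})$ and $n\ge1/f\ge1/\rho$, so the right side is $\Omega(n\rho^{1/3})$. On the excluded events we still have $T\ge X$. Hence
$$\mathbb ET\ \ge\ 2n+\mathbb EX-2\ =\ \left(1+\Omega(\rho^{1/3})\right)t.\qquad∎$$
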